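# A Short Proof of the Bias and Mean Squared Error Formulas for the Deferred Life Annuity Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Gubina and Koshkin on the bias and the mean squared error (MSE) of the nonparametric deferred life annuity estimator. The lifetimes are independent and identically distributed, survival to the given age has positive probability, and the estimator takes a fixed value if nobody in the sample survives. One symmetry identity, applied three times, cancels the random denominator and gives the bias and the MSE exactly. The only moments used as input are the mean and the variance of a single sum. The bias is exponentially small in the sample size $N$, and the MSE differs from its principal term by $O(N^{-2})$.

**Keywords:** nonparametric estimation; deferred life annuity; bias; mean squared error; asymptotic normality.

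Consider a person of age $x$, a deferment period $r\ge0$ and a force of interest $\delta>0$. Let the lifetime $X$ have distribution function $F$ and survival function $S=1-F$, with $S(x)>0$. Gubina and Koshkin [1] study the annuity functional

$$
a={}_{r|}\bar a_x(\delta)=\frac1\delta\left(1-\frac{\Phi(x,\delta,r)}{S(x)}\right),\qquad
\Phi(x,\delta,r)=\int_{(x+r,\infty)}e^{-\delta(t-x)}\,dF(t). \tag{1}
$$

Here $\Phi/S$ is the net premium of the deferred life insurance. Their main result [1, Theorem 2] assumes also that $S$ is continuous at $x$. It gives the order $O(N^{-1})$ for the bias of the plug-in estimator of (1), and the principal term of its MSE with remainder $O(N^{-3/2})$. (The displayed formulas were missing from the copy of [1] available to us. We have restored the functional and these orders from its text, method and numerical example. Since we find the bias and the MSE exactly, our result does not depend on the form of the remainders printed there.)

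The difficulty lies in the random denominator of the estimator. In [1] it is handled by a general theorem on moments of functions of statistics (see [2]), which calls for a dominating sequence, bounds on higher moments and a covariance matrix. One can also linearize the ratio by hand and bound the remainder through higher moments (cf. [3]). The second-moment bounds of [4, Theorem 2.1] give the order of the MSE, but not its principal term.

The closest earlier approach is the classical one for a subpopulation mean [5; 6]; see also [7], and [8] for a version with generating functions. One finds the conditional law of the sample given the number $K$ of survivors and reduces the MSE to the inverse binomial moment $E(K^{-1};K>0)$. One then expands this moment, for instance by comparing $1/K$ with $1/(K+1)$ and $1/((K+1)(K+2))$ and evaluating the binomial sums (see [5; 9] for expansions). That approach also yields the rates stated in the abstract, so we do not claim them as new. Recurrences for inverse binomial moments go back to [10; 11], and (8) below is a recurrence of this kind.

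Our contribution is the proof, which we have not seen elsewhere. It obtains the recurrence directly from the estimator, with no linearization, higher moments, conditional laws or binomial sums. Its symmetry step is familiar from size biasing [12], and multiplying a ratio by its denominator under the expectation is the device of Hartley and Ross [13].

## 1. Construction of the Estimator

Let $X_1,X_2,\dots$ be independent copies of $X$, and let $I(\cdot)$ denote an indicator. Put

$$
p=S(x),\quad q=1-p,\quad J_i=I(X_i>x),\quad Y_i=e^{-\delta(X_i-x)}I(X_i>x+r),\quad K_N=\sum_{i=1}^NJ_i .
$$

Replacing $F$ in (1) by the empirical distribution function gives

$$
a_N=\frac1\delta\left(1-\frac1{K_N}\sum_{i=1}^NY_i\right)\qquad\text{if }K_N>0. \tag{2}
$$

If $K_N=0$, and in particular if $N=0$, let $a_N$ equal a fixed number $a_0$. Any number will do; the convention $0/0=0$ gives $a_0=1/\delta$. Since $0\le Y_i\le J_i$, the estimator is bounded.

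Introduce the error and a centered sum:

$$
D_N=a_N-a,\qquad \xi_i=\frac1\delta\left(\frac{\Phi(x,\delta,r)}{p}J_i-Y_i\right),\qquad Z_N=\sum_{i=1}^N\xi_i,\qquad Z_0=0 .
$$

By (1) and (2),

$$
K_ND_N=Z_N. \tag{3}
$$

This holds also when $K_N=0$, for then both sides vanish.

We have $EJ_i=p$, $EY_i=\Phi(x,\delta,r)$, $EY_i^2=\Phi(x,2\delta,r)$ and $J_iY_i=Y_i$. Hence $E\xi_i=0$ and $\delta^2E\xi_i^2=\Phi(x,2\delta,r)-\Phi^2(x,\delta,r)/p$. By independence,

$$
EZ_N=0,\qquad EZ_N^2=Np^2\sigma^2,\qquad\text{where}\quad
\sigma^2=\frac{\Phi(x,2\delta,r)S(x)-\Phi^2(x,\delta,r)}{\delta^2S^3(x)}. \tag{4}
$$

## 2. Bias and Mean Squared Error of the Estimator $a_N$

The estimator ignores the order of the observations, and it ignores those who do not survive age $x$. These two properties give the following identity.

**Theorem 1.** *Let $G_0$ be a constant. For $N\ge1$, let $G_N$ be an integrable symmetric function of $X_1,\dots,X_N$ such that $G_N=G_{N-1}$ whenever $X_N\le x$. Then*

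$$
EG_N=q\,EG_{N-1}+\frac1N\,E(K_NG_N). \tag{5}
$$

**Proof.** Write $G_N=(1-J_N)G_{N-1}+J_NG_N$. By independence, the first term has mean $q\,EG_{N-1}$. By symmetry, the numbers $E(J_iG_N)$, $1\le i\le N$, are all equal, and their sum is $E(K_NG_N)$. So the second term has mean $E(K_NG_N)/N$. ∎

By (3), the factor $K_N$ in (5) turns one factor $D_N$ into $Z_N$. This proves the main theorem, as follows.

**Theorem 2.** *Let $S(x)>0$, and let $a_N$ be the estimator (2), with the fixed value $a_0$ when $K_N=0$. Then*

1) *for every $N\ge1$, the bias is*

$$
Ea_N-a=(a_0-a)\,q^N,
$$

*which is $o(N^{-m})$ for every $m$;*

2) *for every $N\ge1$, the MSE $u_N=E(a_N-a)^2$ is (with $0^0=1$)*

$$
u_N=(a_0-a)^2q^N+p\sigma^2\sum_{k=1}^N\frac{q^{N-k}-q^N}{k}, \tag{6}
$$

*and, as $N\to\infty$ with $F,x,r,\delta$ fixed,*

$$
u_N=\frac{\Phi(x,2\delta,r)S(x)-\Phi^2(x,\delta,r)}{N\delta^2S^3(x)}+O\!\left(\frac1{N^2}\right). \tag{7}
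$$

**Proof.** For each $N$, the variables $D_N$ and $Z_N$ are bounded and symmetric. If $X_N\le x$, then $J_N=Y_N=0$, so $D_N=D_{N-1}$ and $Z_N=Z_{N-1}$. Thus (5) applies to $D_N$, $Z_ND_N$ and $D_N^2$. In view of (3), it gives

$$
\begin{aligned}
ED_N&=q\,ED_{N-1}+EZ_N/N,\\
E(Z_ND_N)&=q\,E(Z_{N-1}D_{N-1})+EZ_N^2/N,\\
ED_N^2&=q\,ED_{N-1}^2+E(Z_ND_N)/N .
\end{aligned}
$$

By (4), the last term of the first line is zero. Hence $ED_N=q^ND_0$, which is assertion 1).

The last term of the second line is $p^2\sigma^2$, and $Z_0=0$. Hence

$$
E(Z_ND_N)=p^2\sigma^2(1+q+\dots+q^{N-1})=p\sigma^2(1-q^N).
$$

The third line now reads

$$
u_N=q\,u_{N-1}+\frac{p\sigma^2(1-q^N)}{N},\qquad u_0=(a_0-a)^2, \tag{8}
$$

and iterating it gives (6).

Finally, put $e_N=u_N-\sigma^2/N$. For $N\ge2$, (8) becomes

$$
e_N-q\,e_{N-1}=\frac{q\sigma^2}{N(N-1)}-\frac{p\sigma^2q^N}{N}=O(N^{-2}).
$$

Fix $\rho\in(q,1)$. For all large $N$ we have $qN^2/(N-1)^2\le\rho$, so $w_N=N^2|e_N|$ satisfies $w_N\le\rho\,w_{N-1}+C$ with a constant $C$. Therefore $w_N$ is bounded, which is (7). ∎

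Continuity of $S$ was not used.

## 3. Asymptotic Normality of the Estimator $a_N$

For completeness we also recover the limit law [1, Theorem 5]. The argument is the standard one for a ratio (cf. [4, Section 2.3.1]) and rests on two classical facts. The symbol $\Rightarrow$ denotes convergence in distribution, and $\mathcal N(0,0)$ is the unit mass at zero.

**Theorem 3** (central limit theorem [14, Chapter 2]). *If $\eta_1,\eta_2,\dots$ are independent and identically distributed with mean zero and finite variance $s^2$, then $N^{-1/2}(\eta_1+\dots+\eta_N)\Rightarrow\mathcal N(0,s^2)$.*

**Theorem 4** (Slutsky [14, Chapter 2]). *If $U_N\Rightarrow U$, while $V_N\to c$ and $R_N\to0$ in probability for a constant $c$, then $U_NV_N+R_N\Rightarrow cU$.*

**Theorem 5.** *Under the conditions of Theorem 2, $\sqrt N\,(a_N-a)\Rightarrow\mathcal N(0,\sigma^2)$.*

**Proof.** By (3),

$$
\sqrt N\,D_N=\frac{Z_N}{\sqrt N}\cdot\frac{N}{\max(K_N,1)}+\sqrt N\,D_0\,I(K_N=0).
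$$

Theorem 3 and (4) give $Z_N/\sqrt N\Rightarrow\mathcal N(0,p^2\sigma^2)$. The second factor tends to $1/p$ in probability, because $K_N/N$ has mean $p>0$ and variance $pq/N$. The last term vanishes outside an event of probability $q^N\to0$. Theorem 4 gives the result. ∎

**Remark.** The same proofs apply to other contracts. Let $g$ be measurable with $E[g^2(X)I(X>x)]<\infty$. Put $a=E[g(X)\mid X>x]$, and let $a_N$ be the average of $g(X_i)$ over the survivors, or $a_0$ if there are none. Then (3) and the two moment identities in (4) hold with

$$
\xi_i=J_i\,(g(X_i)-a),\qquad \sigma^2=\operatorname{Var}(g(X)\mid X>x)/p .
$$

The bound $|D_N|\le|D_0|+\sum_{i\le N}|\xi_i|$ supplies the integrability needed in Theorem 1. So the bias formula, (6), the expansion $u_N=\sigma^2/N+O(N^{-2})$ and Theorem 5 all remain true.

This is relevant for $r>0$, when (1) differs from the expected present value of a unit payment stream running from time $r$ until death. That quantity is covered by taking $g(t)=\delta^{-1}(e^{-\delta r}-e^{-\delta(t-x)})I(t>x+r)$.

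## 4. Calculations for de Moivre's Model

Formula (6) gives the MSE without simulation. Let $X$ be uniform on $(0,\omega)$, and let $0\le x\le x+r<\omega$. Then

$$
p=1-\frac x\omega,\qquad \Phi(x,\delta,r)=\frac{e^{-\delta r}-e^{-\delta(\omega-x)}}{\delta\omega}.
$$

Take $\omega=100$, $x=45$, $r=5$ and $\delta=\ln1.1$, as in [1], and let $a_0=1/\delta$. Then $a\approx9.260$ and $\sigma^2\approx4.599$, and the bias is about $1.232\cdot0.45^N$. (The value $9.582$ reported in [1] is the one that (1) takes at $x=25$.) Table 1 compares the MSE with its principal term.

**Table 1.** The MSE and its principal term, to three significant digits

| $N$ | 25 | 50 | 100 | 250 | 500 |
|---|---|---|---|---|---|
| $u_N$ | 0.191 | 0.0936 | 0.0464 | 0.0185 | 0.00921 |
| $\sigma^2/N$ | 0.184 | 0.0920 | 0.0460 | 0.0184 | 0.00920 |

In this example the principal term is within 4% of the MSE already at $N=25$.

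## Conclusion

For independent and identically distributed lifetimes with $S(x)>0$, the bias and the MSE of the deferred annuity estimator follow from identity (5) and the first two moments of one sum. With a fixed value assigned to samples without survivors, the bias is a geometric sequence and the MSE equals $\sigma^2/N+O(N^{-2})$. This contains the main theorem of [1] without its continuity assumption, and the proof of it relies on no cited result.

## References

1. Gubina, O.V. & Koshkin, G.M. (2019) Nonparametric estimation of actuarial present value of deferred life annuity. *Tomsk State University Journal of Control and Computer Science.*
2. Koshkin, G.M. (1999) Deviation moments of the substitution estimator and its piecewise smooth approximations. *Siberian Mathematical Journal.* 40. pp. 515–527.
3. David, I.P. & Sukhatme, B.V. (1974) On the bias and mean square error of the ratio estimator. *Journal of the American Statistical Association.* 69. pp. 464–466.
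4. Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. & Stuart, A.M. (2017) Importance sampling: intrinsic dimension and computational cost. *Statistical Science.* 32. arXiv:1511.06196.
5. Stephan, F.F. (1945) The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate. *Annals of Mathematical Statistics.* 16. pp. 50–61.
6. Cochran, W.G. (1977) *Sampling Techniques.* 3rd ed. New York: Wiley.
7. Colnet, B., Josse, J., Varoquaux, G. & Scornet, E. (2022) Reweighting the RCT for generalization: finite sample error and variable selection. arXiv:2208.07614.
8. Kuipers, J. & Moffa, G. (2020) The variance of causal effect estimators for binary v-structures. arXiv:2004.09181.
9. Žnidarič, M. (2005) Asymptotic expansion for inverse moments of binomial and Poisson distributions. arXiv:math/0511226.
10. Grab, E.L. & Savage, I.R. (1954) Tables of the expected value of 1/X for positive Bernoulli and Poisson variables. *Journal of the American Statistical Association.* 49. pp. 169–177.
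11. Govindarajulu, Z. (1963) Recurrence relations for the inverse moments of the positive binomial variable. *Journal of the American Statistical Association.* 58. pp. 468–473.
12. Goldstein, L. & Rinott, Y. (1996) Multivariate normal approximations by Stein's method and size bias couplings. *Journal of Applied Probability.* 33. pp. 1–17.
13. Hartley, H.O. & Ross, A. (1954) Unbiased ratio estimators. *Nature.* 174. pp. 270–271.
14. van der Vaart, A.W. (1998) *Asymptotic Statistics.* Cambridge: Cambridge University Press.
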